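# A third minimax regime for inverse diffusion metric inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax exponent for a fixed diagonal entry of the inverse diffusion metric on the $d$-dimensional torus. The density lies between known bounds $m<1<M$ and in a Besov ball of smoothness $s>0$ and integrability $1\le r\le\infty$, with $sr\ne d$. For $sr>d$ the rate known for Hölder balls persists. For $sr<d$ the exponent is $\min\{1/2,\ 4s/(4s+d),\ \eta(sr)/d\}$, where $\eta$ measures how strongly a scalar conductivity can concentrate energy on a set of given codimension. The function $\eta$ depends on $d$ and $M/m$, but not on the radius of the ball or on the smooth nonconstant score. We bound it without obtaining a closed form, and the bounds give exact thresholds. On $H^s$ balls with $d\ge4$, root-sample risk holds for all $m,M$ exactly when $s\ge1+d/4$. In the plane, it holds on some $H^s$ ball with $s<1$ exactly when $M/m<3+2\sqrt2$.

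## 1 Model and results

Over Hölder balls, a diagonal entry of the inverse diffusion metric can be estimated as fast as $\int f^2$. Over Sobolev balls this can fail. A rough density can focus the energy of its potential on a set too fine for the sample to resolve, and the strength of the focusing depends on the ratio of the density bounds.

The upper bound must therefore work without a bounded gradient, and sometimes without a square-integrable influence function. The lower bound must reproduce the worst possible focusing inside a prescribed ball and for a prescribed score.

Let $\mathbb T^d$ be the flat torus of volume one and $u$ a smooth nonconstant function on it. For a density $f$ bounded above and away from zero, set
$$u_f=u-\int fu,\qquad b(f)=fu_f,\qquad A_f=-\operatorname{div}(f\nabla),\qquad F(f)=\int f|\nabla\phi_f|^2,$$
where $A_f\phi_f=b(f)$ weakly and $\int\phi_f=0$. This is the functional of Schubr [17].

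Fix $s>0$, $1\le r\le\infty$ and a normed space $\mathcal X$ with continuous embeddings $B^s_{r,1}\subset\mathcal X\subset B^s_{r,\infty}$. Examples are $C^s$ ($r=\infty$), $H^s$ ($r=2$) and $BV$ ($s=r=1$). Given $0<m<1<M$ and $C_0>\|1\|_{\mathcal X}$, let $\mathcal F$ consist of the densities with $m\le f\le M$ and $\|f\|_{\mathcal X}\le C_0$. For $n$ independent observations, put
$$\mathcal R_n=\inf_{\widehat F}\sup_{f\in\mathcal F}\big(\mathbb E_f|\widehat F-F(f)|^2\big)^{1/2}.$$

Let $B_t\subset\mathbb R^d$ be the ball of radius $t$ about the origin. For $0\le\kappa\le d$ and $0<\ell<1$ define
$$\mathcal E_\kappa(\ell)=\sup\int_E|\nabla v|^2,\qquad \eta(\kappa)=\liminf_{\ell\to0}\frac{\log\mathcal E_\kappa(\ell)}{\log\ell}.\tag{1}$$
The supremum runs over measurable $\sigma:B_3\to[m,M]$, weak solutions of $\operatorname{div}(\sigma\nabla v)=0$ with $\int_{B_3}|\nabla v|^2\le1$, and unions $E$ of at most $\ell^{\kappa-d}$ balls of radius $\ell$ centered in $B_1$. Thus $\eta$ depends only on $d$ and $\Lambda=M/m$. Write
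$$\gamma_0=\min\Big\{\frac12,\frac{4s}{4s+d}\Big\},\qquad \gamma_1=\begin{cases}\eta(sr)/d,&sr\le d,\\ \infty,&sr>d.\end{cases}$$

**Theorem 1.** *(a) If $\gamma_1>\gamma_0$, then $\mathcal R_n\asymp n^{-\gamma_0}$. If also $s>d/4$, some estimator satisfies, uniformly over $\mathcal F$,*
$$\widehat F-F(f)=\frac1n\sum_{i=1}^n\psi_f(X_i)+o_{\mathbb P_f}(n^{-1/2}),\qquad \psi_f=2u_f\Big(\phi_f-\int f\phi_f\Big)-|\nabla\phi_f|^2-F(f),$$
*and $\psi_f$ is bounded in some Lebesgue space of exponent greater than two.*

*(b) If $\gamma_1\le\gamma_0$ and $sr<d$, then $\mathcal R_n=n^{-\gamma_1+o(1)}$.*

**Theorem 2.** *The function $\eta$ is convex, nondecreasing and 1-Lipschitz, with $\eta(0)=0$. If $d=1$, then $\eta(\kappa)=\kappa$. If $d\ge2$, $0<\kappa\le d$ and $\alpha=\frac4\pi\arctan\Lambda^{-1/2}$, then*
$$(\kappa-2)_+<\eta(\kappa)\le(\kappa-2)_++\alpha\min(\kappa,2),$$
*and $\eta(\kappa)\to\kappa$ as $\Lambda\to1$. If $d=2$, then also $\eta(\kappa)\ge\max\{\kappa\Lambda^{-1/2},\ \kappa-2+2\alpha\}$.*

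**Corollary 3.** *Let $d\ge2$.*

1. *Suppose $sr\ne d$ or $d\ge4$. Then $\mathcal R_n\asymp n^{-\gamma_0}$ for all $m,M$ if and only if $sr>d$ or $sr\ge2+d\gamma_0$.*
2. *For $\mathcal X=H^s$ and $d\ge4$, $\mathcal R_n\asymp n^{-1/2}$ for all $m,M$ if and only if $s\ge1+d/4$.*
3. *For $\mathcal X=H^s$ and $d=2$, some $s<1$ gives $\mathcal R_n\asymp n^{-1/2}$ if and only if $\Lambda<3+2\sqrt2$.*
4. *For $\mathcal X=BV$ and $d=2$, $\mathcal R_n=n^{-\gamma_1+o(1)}$ with $\frac12\Lambda^{-1/2}\le\gamma_1\le\frac2\pi\arctan\Lambda^{-1/2}$.*

Theorem 1 leaves out only the case $sr=d$ with $\gamma_1\le\gamma_0$, which by Theorem 2 requires $d\in\{2,3\}$. Part (b) identifies the exponent and not the subpolynomial factor. We treat only the torus.

For $\mathcal X=C^s$, the rate and expansion in (a) are Theorem 1 of [17]. We take from that paper the third-order expansion at a pilot, the rule of leaving one argument unprojected, and the lower bound $n^{-\gamma_0}$. This rate is classical for integral functionals [3, 4, 9, 18], and for $\int f^2$ root-sample estimation on Sobolev balls needs no more than $s>d/4$ [10]. Chaubet and Divol [5] obtain the rate for eigenvalues of weighted Laplacians with Hölder–Zygmund smoothness $s\ge2$, within a general theory for such classes. Liu, Chang and Hu [13] find a different geometric elbow for linear functionals of a smooth conductivity observed through its potential.

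On the analytic side, layered and hierarchical media that concentrate fields go back to Milton [15] and Faraco [6]. Our gradient bound combines Campanato's iteration [7] with Iwaniec's sharp-function method [8]. The moment matching is that of Lepski, Nemirovski and Spokoiny [12]. The contribution here is to show that the single quantity (1) governs both sides of the statistical problem.

## 2 Energy concentration

A *coefficient* is a measurable function with values in $[m,M]$, and a *solution* solves the corresponding homogeneous equation. In this section constants depend only on $d,m,M$ unless stated otherwise. For a ball $Q$, $tQ$ is its concentric dilate.

Splitting a family of balls into groups gives $\mathcal E_{\kappa'}\le\mathcal E_\kappa\le C\ell^{\kappa-\kappa'}\mathcal E_{\kappa'}$ for $\kappa\le\kappa'$. A linear function shows that $\eta(0)=0$. So $\eta$ is nondecreasing and 1-Lipschitz, and a finite grid in $\kappa$ gives
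$$\mathcal E_\kappa(\ell)\le C_\epsilon\ell^{\eta(\kappa)-\epsilon}\qquad(0\le\kappa\le d).\tag{2}$$
If $d=1$, then $\sigma v'$ is constant and $\eta(\kappa)=\kappa$. Assume $d\ge2$ for the rest of the section.

We use three standard facts. By Meyers [14], there is $p_0>2$ such that solutions in $2Q$ satisfy
$$\big(\operatorname{avg}_Q|\nabla v|^{p_0}\big)^{1/p_0}\le C\big(\operatorname{avg}_{2Q}|\nabla v|^2\big)^{1/2}.\tag{3}$$
If a coefficient is altered only on $U$, and $v,\tilde v$ solve the two problems with the same data, the energy estimate gives
$$\|\nabla(v-\tilde v)\|_2\le C\min\{\|\nabla v\|_{L^2(U)},\|\nabla\tilde v\|_{L^2(U)}\}.\tag{4}$$
Hence their energies on any set containing $U$ are comparable. Finally, if $\sigma=1$ outside $B_1$ and $g\in\mathbb R^d$, there is an entire solution $v_g=g\cdot x+\chi$ with $\|\nabla\chi\|_2\le C|g|$. Outside $B_1$ the function $\chi$ is harmonic with zero flux, so after subtracting a constant,
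$$|\chi|+|x||\nabla\chi|\le C|g||x|^{1-d}\qquad(|x|\ge2).\tag{5}$$

*Marked balls* are disjoint balls $Q_j$ of a common radius on which the coefficient equals one. They define the seminorms
$$\mathcal M(v)^2=\sum_j|Q_j|\,\big|\operatorname{avg}_{Q_j}\nabla v\big|^2\ \le\ \mathcal I(v)^2=\sum_j\int_{Q_j}|\nabla v|^2.$$
The first lemma shows that a uniform applied field can produce nearly extremal concentration.

**Lemma 4.** *Let $0\le\kappa\le d$ and $\epsilon>0$. For some arbitrarily small $\lambda$ there are a coefficient $\sigma$ with $\sigma-1\in C_c^\infty(B_1)$, at most $\lambda^{\kappa-d}$ marked balls of radius $\lambda$ in $B_1$, and a unit vector $e$, such that $\mathcal M(v_e)^2\ge\lambda^{\eta(\kappa)+\epsilon}$.*

*Proof.* It suffices to obtain the exponent $\eta+O(\epsilon)$ for small $\epsilon$, where $\eta=\eta(\kappa)$ and the implied constant depends only on $d$. Multiplicative constants in this proof may depend on $\epsilon$. For arbitrarily small $\ell$, choose $\sigma,v,E$ in (1) with energy at least $\ell^{\eta+\epsilon}$ in $E$.

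*Step 1: marking.* Enlarge the balls of $E$ to radius $t$, obtaining $E_t$. The energy in $E_t$ is monotone and lies in $[\ell^{d+1},1]$. Hence for some $t\in[\ell,\ell^{1-\epsilon}]$ the energy in $E_{4t}$ is at most $C$ times that in $E_t$.

Take a maximal $t$-separated set of centers. The balls of radius $2t$ about them cover $E_t$ and split into boundedly many families with disjoint doubles. One family $\{Q_i\}$ satisfies
$$\sum_i\int_{2Q_i}|\nabla v|^2\le C\sum_i\int_{Q_i}|\nabla v|^2,\qquad \sum_i\int_{Q_i}|\nabla v|^2\ge c\ell^{\eta+\epsilon}.$$
Reset $\sigma$ to one on $\bigcup Q_i$, keeping the boundary values of $v$ on $\partial B_3$. By (4), both inequalities persist and the total energy stays bounded.

The balls that satisfy the first inequality individually, with twice the constant, carry half of the sum. For each of them, (3) and Hölder's inequality place half of its energy in $(1-c)Q_i$. Mark a ball of radius $ct$ about a point where $|\nabla v|$ is largest on the closure of $(1-c)Q_i$. The mean value property gives $\mathcal M(v)^2\ge c\ell^{\eta+\epsilon}$.

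Keep only the marked balls inside one ball of radius $\ell^\epsilon$, chosen so that
$$\mathcal M_0^2:=\mathcal M(v)^2\ge c\ell^{\eta+(d+1)\epsilon}.$$
Move the origin to its center. Then $v$ is still a solution in $B_1$.

*Step 2: the adjoint field.* Choose a vector field $V$, constant on each marked ball and zero elsewhere, with $\|V\|_2=1$ and $\int V\cdot\nabla v=\mathcal M_0$. Extend $\sigma$ by one and let $z$ be the finite-energy solution of $\operatorname{div}(\sigma\nabla z)=\operatorname{div}V$ on $\mathbb R^d$. Put $H(t)=\|\nabla z\|_{L^2(|x|>t)}$.

Let $\vartheta\in C_c^\infty(B_1)$ equal one on $B_{1/2}$, and let bars denote means on $B_1\setminus B_{1/2}$. Testing the two equations with $\vartheta(v-\bar v)$ and $\vartheta(z-\bar z)$ gives
$$\mathcal M_0=\int\sigma\nabla\vartheta\cdot\big((v-\bar v)\nabla z-(z-\bar z)\nabla v\big)\le CH(1/2).$$
Since $H\le C$, there is $t'\in[2\ell^\epsilon,1/2]$ with $H(t'/2)\le CH(t')$. Reset $\sigma$ to one outside $B_{t'}$ and solve again for $z$. Dilate so that $t'=1$, preserving $\|V\|_2$. By (4),
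$$H(1/2)\le CH(1),\qquad H(1)\ge c\mathcal M_0.$$

Applying (3) on balls of radius $1/4$ centered on the unit sphere gives $H(1+c)\ge H(1)/2$. Expansion in spherical harmonics gives
$$H(t)^2=\sum_{k\ge1}c_kt^{-(2k+d-2)},\qquad c_k\ge0,\quad t\ge1.$$
Thus $\log H$ is convex in $\log t$, so $H(R)\ge c_RH(1)$ for every fixed $R$. Also $H(2R)^2\le2^{-d}H(R)^2$. Hence $|\nabla z(y)|\ge c_RH(1)$ at some $y$ with $R\le|y|\le2R$.

*Step 3: coupling to a uniform field.* Fix $R\ge3$ so large that (5) gives $|\nabla v_e-e|\le1/2$ outside $B_{R-1}$ for every unit $e$. Take $e=\nabla z(y)/|\nabla z(y)|$. The second derivatives of $z$ near $y$ are $O(H(1))$. So a bump $0\le a\le1$ of small fixed radius about $y$ satisfies $\int a\nabla v_e\cdot\nabla z\ge cH(1)$.

Let $v_e^\tau$ correspond to $\sigma+\tau a$, which is a coefficient for $0\le\tau\le M-1$. Since $\|\nabla(v_e^\tau-v_e)\|_2\le C\tau$,
$$\Big|\int V\cdot\nabla(v_e^\tau-v_e)\Big|=\tau\Big|\int a\nabla v_e^\tau\cdot\nabla z\Big|\ge(c\tau-C\tau^2)H(1).$$
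Therefore $\mathcal M(v_e^\tau)\ge c\mathcal M_0$, either for $\tau=0$ or for a small fixed $\tau$.

Shrink the configuration by the factor $4R$, halve the marked balls, and mollify the coefficient on a sufficiently small scale. Mollification changes $\nabla v_e$ arbitrarily little in $L^2$. The final radius satisfies $c\ell\le\lambda\le C\ell^{1-2\epsilon}$. Keeping the best $\lfloor\lambda^{\kappa-d}\rfloor$ balls costs at most a factor $\lambda^{O(\epsilon)}$. ∎

We call such a configuration a *template*.

**Lemma 5.** *Let $f$ be a coefficient on $\mathbb T^d$ with marked balls $Q_j=B(x_j,\ell)$. Let $v\in H^1$ be harmonic on each $Q_j$, and put $g_j=\nabla v(x_j)$. Alter $f$ inside the balls $\delta Q_j$, $\delta\le1/6$, to a coefficient $\tilde f$, and let $A_{\tilde f}\tilde v=A_fv$. Let $w_j$ be the entire solution of slope $g_j$ for the coefficient equal to $\tilde f$ on $\delta Q_j$ and one elsewhere. Then*
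$$\sum_j\int_{3\delta Q_j}\big(|\nabla v-g_j|^2+|\nabla\tilde v-\nabla w_j|^2\big)\le C\delta^{d+2}\mathcal I(v)^2.\tag{6}$$

*Proof.* The first term is an interior estimate for harmonic functions. Let $\chi_j$ be the decaying part of $w_j$, and $\vartheta_j$ a standard cutoff from $\frac12Q_j$ to $Q_j$. For $v^*=v+\sum_j\vartheta_j\chi_j$,
$$A_fv-A_{\tilde f}v^*=\sum_j\Big[\operatorname{div}\big(1_{\delta Q_j}(\tilde f-1)(\nabla v-g_j)\big)+\varrho_j\Big],\qquad \varrho_j=2\nabla\vartheta_j\cdot\nabla\chi_j+\chi_j\Delta\vartheta_j.$$
Each $\varrho_j$ is supported in $Q_j$, has integral zero, and is $O(|g_j|\delta^d/\ell)$ by (5). Poincaré's inequality on $Q_j$ and the energy estimate give
$$\|\nabla(\tilde v-v^*)\|_2\le C(\delta^{d/2+1}+\delta^d)\mathcal I(v).$$
This proves (6), because $d\ge2$. ∎

**One generation.** Fix a template with $\lambda$ small, and put $\delta=\lambda^{4\epsilon}$ and $\rho=\delta\lambda$. In Lemma 5, fill each $\delta Q_j$ with a scaled copy of the template, rotated so that $e$ points along $g_j$. Mark the images of the template's balls. They have radius $\rho\ell$, and we denote their seminorms by $\widetilde{\mathcal M},\widetilde{\mathcal I}$.

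Both $w_j$ and $\tilde v-w_j$ are solutions in $3\delta Q_j$. For small $\lambda$, definition (1) bounds their energy on the new balls by $\lambda^{\eta-\epsilon}$ times their energy in $3\delta Q_j$. With (6) this gives
$$\widetilde{\mathcal M}(\tilde v)\ge\delta^{d/2}\big[c\lambda^{(\eta+\epsilon)/2}\mathcal M(v)-C\delta\lambda^{(\eta-\epsilon)/2}\mathcal I(v)\big],$$
$$\widetilde{\mathcal I}(\tilde v)\le C\delta^{d/2}\lambda^{(\eta-\epsilon)/2}\big[\mathcal M(v)+\delta\mathcal I(v)\big].$$
Consequently, if $\lambda$ is small enough and $\mathcal I(v)\le\lambda^{-2\epsilon}\mathcal M(v)$, then
$$\widetilde{\mathcal M}(\tilde v)^2\ge4\rho^{\eta(\kappa)+5d\epsilon}\mathcal M(v)^2,\qquad \widetilde{\mathcal I}(\tilde v)\le\tfrac14\lambda^{-2\epsilon}\widetilde{\mathcal M}(\tilde v).\tag{7}$$
The hypothesis is reproduced, so the step can be repeated.

**Convexity.** Let $\kappa=\omega_1\kappa_1+\omega_2\kappa_2$ with positive weights of sum one. Take templates for $\kappa_1,\kappa_2$ with $\lambda_2\le\lambda_1$. Start from $f=1$, one marked ball $Q$, and a smooth $v$ that is linear and nonconstant on $Q$. Run $k_1$ generations of the first template and then $k_2$ of the second, with $\rho_i^{k_i}\asymp\ell^{\omega_i}$.

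Up to constants independent of $\ell$, this produces at most $\ell^{\kappa-d}$ balls of radius $\ell$ carrying energy at least $\ell^{\omega_1\eta(\kappa_1)+\omega_2\eta(\kappa_2)+5d\epsilon}$. The data never change, so the final function is a solution in $Q$ with bounded energy. Dilate $Q$ to $B_3$, discard a fixed fraction of the balls, and let $\ell\to0$ and then $\epsilon\to0$. This proves that $\eta$ is convex.

## 3 Variational expansion

For a vector field $V$ on the torus, put $T_fV=\nabla v$, where $\operatorname{div}(f\nabla v)=\operatorname{div}V$. This operator is self-adjoint on $L^2$, with norm at most $1/m$. Write $\beta=sr$. From now on constants may depend on the class and on fixed exponents.

**Lemma 6.** *Suppose that $\beta<d$ and $0<\theta<\eta(\beta)/\beta$, or that $\beta>d$ and $0<\theta<1$. Put $q=2/(1-\theta)$. There is a norm $Y$ on vector fields such that, uniformly for $f\in\mathcal F$,*
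$$\|V\|_q\le\|V\|_Y\le C\|V\|_\infty,\qquad \|aV\|_Y\le\|a\|_\infty\|V\|_Y,\qquad \|T_fV\|_Y\le C\|V\|_Y.$$

*Proof.* If $d=1$, then $T_fV=(V-c)/f$ with $|c|\le C\|V\|_1$, and we take $Y=L^q$. Let $d\ge2$ and first suppose $\beta<d$.

*Step 1: a bound for all coefficients.* Let $\mu\in[0,1]$ be a subgradient of $\eta$ at $\beta$, and set $\tau_0=\mu\beta-\eta(\beta)$. Then $\eta(\kappa)\ge\mu\kappa-\tau_0$ for all $\kappa$, and $0\le\tau_0<\beta(\mu-\theta)$. Choose $\tau_0<\tau<\beta(\mu-\theta)$ and put $P=1/(1-\mu)\in(q/2,\infty]$. With a small fixed $\ell_*$, define
$$Z_\ell(x)=\operatorname{avg}_{B(x,\ell)}|Z|^2,\qquad N_\ell(Z)=\|Z_\ell\|_P,\qquad \|Z\|_*^2=\sup_{\ell\le\ell_*}\ell^\tau N_\ell(Z).$$

Consider a solution of unit energy in $B_3$. Let $e_1\ge e_2\ge\cdots$ be its energies in the balls of radius $2\lambda$ about a maximal $\lambda$-separated subset of $B_1$. Bounded overlap and (2), with $j=(2\lambda)^{\kappa-d}$, give
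$$je_j\le C_\epsilon(j\lambda^d)^\mu\lambda^{-\tau_0-\epsilon}.$$
For $j>(2\lambda)^{-d}$ this bound is trivial. Summing $P$th powers, or taking the maximum if $P=\infty$, yields
$$\|(\nabla v)_\lambda\|_{L^P(B_1)}\le C_\epsilon\lambda^{-\tau_0-2\epsilon}.\tag{8}$$

Now let $Z=T_fV=\nabla v$. Cover the torus by balls $Q$ of radius $\ell$ whose triples have bounded overlap. In $3Q$, compare $v$ with the homogeneous solution having the same boundary values. The difference has energy at most $C\int_{3Q}|V|^2$. Applying (8) to the homogeneous part and summing gives
$$N_{\lambda\ell}(Z)\le C_\epsilon\lambda^{-\tau_0-2\epsilon}N_\ell(Z)+C_\lambda N_\ell(V).$$
Fix $\epsilon,\lambda$ with $C_\epsilon\lambda^{\tau-\tau_0-2\epsilon}\le1/2$. At radii in $(\lambda\ell_*,\ell_*]$ we have $N_\ell(Z)\le C\|V\|_2^2\le C\|V\|_*^2$. Iteration gives $\|T_fV\|_*\le C\|V\|_*$.

*Step 2: use of smoothness.* Call $(x,\ell)$ *bad* if $\operatorname{avg}_{B(x,\ell)}|f-\bar f|>\delta$, where $\bar f$ is the mean on that ball. For $p>\max(r,\beta)$, interpolation with $L^\infty$ bounds $\mathcal F$ in $B^{\beta/p}_{p,\infty}$. Hence $\|f(\cdot+h)-f\|_p^p\le C|h|^\beta$. The set $\mathcal B_\ell$ of bad centers therefore has measure at most $C_\delta\ell^\beta$.

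Suppose first that $f$ is smooth and $V\in L^q$, so that $Z\in L^q$. Fix $2<q_1<q$ and write $\mathcal H_pZ$ for the $p$th root of the maximal function of $|Z|^p$. If $(x,k\ell)$ is not bad, compare $v$ with its harmonic replacement in $B(x,k\ell)$. The difference has energy at most $C\int(|V|^2+|f-\bar f|^2|Z|^2)$ over that ball. Thus the mean oscillation of $Z$ on $B(x,\ell)$ is at most
$$C\big(k^{-1}+k^{d/2}\delta^{1/2-1/q_1}\big)\mathcal H_{q_1}Z(x)+Ck^{d/2}\mathcal H_2V(x).$$
If $(x,k\ell)$ is bad, the oscillation is at most $Ck^{d/2}Z_{k\ell}(x)^{1/2}$.

Choose a large dyadic $k$ and then a small $\delta$. For any prescribed $\epsilon>0$, the sharp function then satisfies
$$Z^\#\le\epsilon\mathcal H_{q_1}Z+C\mathcal H_2V+C\|Z\|_2+C\sum_{\ell\le\ell_*\text{ dyadic}}1_{\mathcal B_\ell}Z_\ell^{1/2}.$$
Since $2/q-1/P=\mu-\theta$, Hölder's inequality gives
$$\|1_{\mathcal B_\ell}Z_\ell^{1/2}\|_q^2\le C\ell^{\beta(\mu-\theta)-\tau}\|Z\|_*^2.$$
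The exponent is positive, so the sum converges. The Fefferman–Stein inequality $\|Z\|_q\le C(\|Z^\#\|_q+\|Z\|_1)$ and absorption yield $\|Z\|_q\le C(\|V\|_q+\|V\|_*)$.

Positive mollification preserves all the bounds used on $f$, and the corresponding fields converge in $L^2$. Fatou's lemma therefore removes the smoothness assumption. Take $\|V\|_Y=\|V\|_q+\|V\|_*$.

If $\beta>d$, the class is uniformly Hölder continuous. There are no bad balls below a fixed radius, and Step 2 alone gives the result with $Y=L^q$. ∎

It is convenient to fix the centering of the score. For bounded $w$, let
$$G_w(f)=\sup_{\int v=0}\int f\,(2wv-|\nabla v|^2),$$
with maximizer $\varphi_f$, and put $\Psi_f=2w\varphi_f-|\nabla\varphi_f|^2$. Then $G_{u-c}(f)$ is a quadratic polynomial in $c$ whose value at $c=\int fu$ is $F(f)$.

The operator $R=\nabla(-\Delta)^{-1}$, taken to vanish on constants, has an integrable convolution kernel. It is therefore bounded on every Lebesgue space. For $p,f\in\mathcal F$ write
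$$a=f-p,\qquad T=T_p,\qquad W=\nabla\varphi_p=TR(pw),\qquad Lg=R(gw)-gW.$$
Lemma 6 gives $\|W\|_Y\le C$, $\|\Psi_p\|_{q/2}\le C$ and $\|Lg\|_Y\le C\|g\|_\infty$. Substituting $v=\varphi_p+z$ in the supremum gives
$$G_w(f)=\int f\Psi_p+\langle La,T_fLa\rangle,\qquad \nabla\varphi_f-W=T_fLa.\tag{9}$$
Define
$$\Phi_2(a_1,a_2)=\langle La_1,TLa_2\rangle,\qquad \Phi_3(a_1,a_2,a_3)=\int a_3\,TLa_1\cdot TLa_2.$$

Write $|g|_\nu=\|g\|_{1/\nu}$ for $0\le\nu\le1$. For bounded arguments and $k=2,3$,
$$|\Phi_k(a_1,\dots,a_k)|\le C\prod_i|a_i|_{\nu_i}\qquad\text{if }\nu_i\ge0,\ \sum_i\nu_i=\theta.\tag{10}$$
To see this, freeze all arguments but one, each with supremum norm at most one. In slots 1 and 2 the form is integration against
$$L^*Z=wR^*Z-W\cdot Z,$$
where $Z$ has the form $TLg$ or $T(hTLg)$, so that $\|Z\|_q\le C$. In slot 3 it is integration against a product of two fields bounded in $L^q$. In every case the representing function is bounded in $L^{q/2}$, the dual of $L^{1/\theta}$. Multilinear Riesz–Thorin interpolation gives (10).

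The identity $T_f=T-TaT+TaT_faT$ leaves a remainder in (9) of size at most $m^{-1}\Phi_3(a,a,a^2)$. Hence
$$\Big|G_w(f)-\int f\Psi_p-\Phi_2(a,a)+\Phi_3(a,a,a)\Big|\le C|a|_{\theta/4}^4.\tag{11}$$

## 4 Truncated corrections and upper bounds

If $sr\ge d$, lower $r$, and once $r=1$ lower $s$, until $sr$ is slightly below $d$. This changes neither $\gamma_0$ nor the validity of $s>d/4$, and $\mathcal F$ remains bounded in the new Besov space. If originally $sr>d$, Lemma 6 still allows any $\theta<1$. If originally $sr=d$, we use the continuity of $\eta$. Put
$$\bar s=s/d,\qquad \bar\beta=sr/d<1,\qquad y=\bar s/(1+2\bar s).$$
We can choose $\theta$ with $\bar\beta\theta>\gamma_0$ in case (a), and with $\bar\beta\theta$ arbitrarily close to $\gamma_1$ in case (b). So it suffices to prove
$$\mathcal R_n\le Cn^{-\gamma_0}+C(\log n)^Cn^{-\bar\beta\theta}.\tag{12}$$

It is enough to estimate $G_w$ at this rate in mean absolute error. The median of five independent copies has the same rate in root mean square, because its tail probability is at most ten times the cube of theirs. Then interpolate the estimates of $G_{u-c}$ at $c=-1,0,1$ and evaluate at the sample mean of $u$. All estimates are clipped to a bounded interval containing their targets. The symbol $\lessapprox$ allows a factor $C(\log n)^C$.

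**The pilot.** Take periodized, compactly supported orthonormal wavelets of regularity greater than $s$. Let $S_j$ be the projection of rank $K_j=2^{jd}$, and $D_j=S_{j+1}-S_j$. These operators are uniformly bounded on all Lebesgue spaces. For a difference $a$ of two members of $\mathcal F$, interpolation between $L^r$ and $L^\infty$ gives
$$|D_ja|_\nu+|(I-S_j)a|_\nu\le CK_j^{-\min(\bar s,\bar\beta\nu)}.\tag{13}$$

Reserve about $n/\log n$ observations and put $t_n=n^{-1/2}\log^3n$. By Bernstein's inequality, all their empirical wavelet coefficients at levels $K_j\le n$ are within $t_n$ of the truth, except with probability $O(n^{-2})$. Let $p$ be the first member of a countable $L^2$-dense subset of $\mathcal F$ whose coefficients at these levels are within $2t_n$ of the empirical ones. Put $p=1$ if there is none. We work conditionally on $p$, on the good event.

For $K_j\le n$ we have $\|D_ja\|_\infty\lessapprox(K_j/n)^{1/2}$. This is $\lessapprox n^{-y}$ when $K_j\le n^{1/(1+2\bar s)}$. For the remaining $K_j\le n$ and $\nu\le1/r$, use
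$$|D_ja|_\nu\lessapprox K_j^{-\bar\beta\nu}(K_j/n)^{(1-r\nu)/2},$$
which is largest at one end of the range. Use (13) for $K_j>n$, and monotonicity of the norms for $\nu>1/r$. For each fixed $\nu$ this gives
$$|a|_\nu\lessapprox n^{-\min(y,\bar\beta\nu)}.\tag{14}$$
The remainder in (11) is thus $\lessapprox n^{-\min(4y,\bar\beta\theta)}$, and $4y>\gamma_0$.

By the von Bahr–Esseen inequality [2], a sample mean of a function bounded in $L^{q/2}$ has mean absolute deviation at most $Cn^{-\theta'}$, where $\theta'=\min(1/2,\theta)$. This handles $\int f\Psi_p$.

**One block.** Split the remaining data into three groups of comparable size, with empirical measures $\mathbb P_i$, and put $\hat a_i=\mathbb P_i-p$. A *word of level $j$* is a $k$-tuple $(U_i)$ from $\{S_j,D_j,I-S_j,I-S_{j+1}\}$ with at most one entry of infinite rank. For sets $\Omega_i$, consider
$$\widehat\Phi=\Phi_k(1_{\Omega_1}U_1\hat a_1,\dots,1_{\Omega_k}U_k\hat a_k).$$
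In an infinite-rank slot this means $\int U_ig\,d\hat a_i$, where $g\in L^{q/2}$ is the representing function given the other slots. Since $p$ takes countably many values, measurable versions can be fixed in advance. The mean of $\widehat\Phi$ is the same expression with $a$ in place of every $\hat a_i$.

**Lemma 7.** *For $K_j\ge n$ and $0<\delta\le1$, there are sets $\Omega_i$, depending only on $p,j,\delta$, such that $|\Omega_i^c|\le C\delta$ and*
$$\mathbb E|\widehat\Phi-\mathbb E\widehat\Phi|\le Cn^{-\theta'}+C\delta^{-(1/2-\theta)_+}n^{-1/2}(K_j/n)^{(k-1)/2}.\tag{15}$$

*Proof.* Let $\zeta$ be $K_{j+1}^{-1/2}$ times the sum of the orthonormal scaling functions of level $j+1$ with independent random signs. Then $\|\zeta\|_\infty\le C$. Define
$$\Omega_1=\Omega_2=\{|W|\le\delta^{-1/q}\},\qquad \Sigma^2=\mathbb E|TL(1_{\Omega_1}\zeta)|^2,\qquad \Omega_3=\{\Sigma\le\delta^{-1/q}\}.$$
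Lemma 6 and Minkowski's inequality give $\|\Sigma\|_q\le C$. Hence $|\Omega_i^c|\le C\delta$, and
$$\|1_{\Omega_1}W\|_{2/\theta}+\|1_{\Omega_3}\Sigma\|_{2/\theta}\le C\delta^{-(1/2-\theta)_+}.\tag{16}$$

Expand $\hat a_i=a+\xi_i$, and call a slot *live* if it contains $\xi_i$. A term with one live slot is a centered sample mean of a function bounded in $L^{q/2}$. It contributes $Cn^{-\theta'}$.

For any slot, $\mathbb E|\int gU_i\xi_i|^2\le Cn^{-1}\|U_ig\|_2^2$. For a finite-rank slot this is at most $C(K_j/n)\mathbb E|\int g\zeta|^2$. In a term with $h\ge2$ live slots, distinguish one of them, choosing the infinite-rank slot if it is live. Apply the second bound successively in the other live slots and the first in the distinguished slot. The second moment is at most
$$Cn^{-1}(K_j/n)^{h-1}\,\mathbb E\|g\|_2^2,$$
where $g$ represents the distinguished slot and the other live slots contain independent copies of $\zeta$. All the frozen arguments are bounded.

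If the distinguished slot is 1 or 2, then $g=1_{\Omega_1}L^*Z$ with $\|Z\|_q\le C$. Since $1/2=1/q+\theta/2$, we get $\|g\|_2\le C(1+\|1_{\Omega_1}W\|_{2/\theta})$. If it is slot 3, another slot is live. Averaging over its signs gives
$$\mathbb E\|g\|_2^2\le\mathbb E\int_{\Omega_3}\Sigma^2|Z|^2\le C\|1_{\Omega_3}\Sigma\|_{2/\theta}^2.$$
Now apply (16). ∎

**Summing the blocks.** Let $\Phi_k^{(j)}$ be the sum of $\Phi_k(U_1a,\dots,U_ka)$ over words in $S_j,I-S_j$ with at most one entry $I-S_j$. Let $j_0$ be the first level with $K_{j_0}\ge n$. Estimate $\Phi_k^{(j_0)}$ by Lemma 7 with $\delta=1/n$. The stochastic error is $O(n^{-\theta'})$, and (10) bounds the bias from the indicators by $C\delta^\theta$.

The omitted terms have two entries $I-S_{j_0}$. By (10) and (13) they are $O(n^{-\min(2\bar s,\bar\beta\theta)})$. This proves (12) for $s\ge d/4$.

Suppose $s<d/4$. Put $\kappa_2=2/(1+4\bar s)$, and choose $\kappa_3$ with
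$$1<\kappa_3<\tfrac32-\gamma_0,\qquad 2\bar s\kappa_3+y>\gamma_0.$$
This is possible because
$$2\bar s\big(\tfrac32-\gamma_0\big)+y-\gamma_0=\bar s\Big(1+\frac1{1+2\bar s}-\frac2{1+4\bar s}\Big)>0.$$

For $n\le K_j<n^{\kappa_k}$ we also estimate $\Phi_k^{(j+1)}-\Phi_k^{(j)}$. This difference consists of words in $S_j,D_j,I-S_{j+1}$ with at most one entry $I-S_{j+1}$ and at least two entries other than $S_j$. Write $K_j=n^\kappa$ with $\kappa=1-\omega+\omega\kappa_k$, and use $\delta=n^{-(1-\omega)}$. Set
$$t_1=\min(\bar\beta\theta,2\bar s),\qquad t_2=\begin{cases}0,&k=2,\\ \min(\bar\beta\theta-t_1,y),&k=3,\end{cases}\qquad t_0=\bar\beta\theta-t_1-t_2.$$

The bias is a sum of terms with a factor $1_{\Omega_i^c}$ in one slot. In (10), assign $t_1/(2\bar\beta)$ to each of two high-frequency slots and $t_2/\bar\beta$ to the remaining slot. Assign $t_0/\bar\beta\ge t_0$ to the indicator by Hölder's inequality. By (13) and (14), the bias has exponent at least
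$$e_{\rm b}(\omega)=(1-\omega)t_0+\kappa t_1+t_2,$$
with a logarithmic factor only for $k=3$. The terms omitted after the last level obey the same bound with $\omega=1$. The second term of (15) has exponent
$$e_{\rm v}(\omega)=\tfrac12-\tfrac12(k-1)(\kappa-1)-(1-\omega)(\tfrac12-\theta)_+.$$

Both exponents are affine in $\omega$. At $\omega=0$ they equal $\bar\beta\theta$ and $\theta'$. At $\omega=1$, $e_{\rm v}$ equals $\gamma_0$ for $k=2$ and exceeds $\gamma_0$ for $k=3$. The same holds for $e_{\rm b}$ if $t_0>0$, while $e_{\rm b}(1)\ge\bar\beta\theta$ if $t_0=0$.

If $\bar\beta\theta\le\gamma_0$, all the exponents are at least $\bar\beta\theta$, and there are $O(\log n)$ blocks. If $\bar\beta\theta>\gamma_0$, the two quadratic errors are bounded by geometric series with sum $O(n^{-\gamma_0})$. All other errors, including the first term of (15), then have a polynomial margin. This proves (12).

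**Asymptotic linearity.** Suppose $s>d/4$ and $\bar\beta\theta>1/2$, so that $q>4$. Omit the cubic term, which is $\lessapprox n^{-\min(3y,\bar\beta\theta)}=o(n^{-1/2})$. Estimate $\Phi_2^{(j)}$ without indicators, at a rank $K_j\asymp n^{1-\epsilon}$ with $(1-\epsilon)\min(2\bar s,\bar\beta\theta)>1/2$. Its bias is $o(n^{-1/2})$.

The proof of Lemma 7 bounds the term with two live slots by $C\sqrt{K_j}/n$. By (10), terms with one live slot have standard deviation at most $Cn^{-1/2}|a|_{\theta-1/2}=o(n^{-1/2})$.

By (9), $\|\nabla\varphi_f-W\|_2\le C|a|_{\theta/2}\to0$. Both fields are bounded in $L^q$, so $\|\Psi_p-\Psi_f\|_2\to0$. Averaging $\Psi_p$ over all observations outside the pilot, which uses $o(n)$ of them, therefore gives an estimator of $G_w(f)$ with influence function $\Psi_f-G_w(f)$.

For $w=u-c$, the function $\Psi_f$ is quadratic in $c$, and $\partial_cG_{u-c}(f)=-2\int f\varphi_f$. Interpolating at $c=-1,0,1$ and evaluating at the sample mean of $u$ gives the influence function $\psi_f$, which is bounded in $L^{q/2}$. All remainders are uniform over $\mathcal F$.

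## 5 Lower bounds

We return to the original $s,r$. If $g$ is supported in $E$ and its derivatives of order $j\le\lfloor s\rfloor+1$ are $O(\ell^{-j})$, interpolation between Lebesgue and Sobolev norms gives
$$\|g\|_{\mathcal X}\le C\ell^{-s}|E|^{1/r}.\tag{17}$$
In [17, §5] the lower bound $cn^{-\gamma_0}$ is proved using only two kinds of perturbation of the uniform density. One is a small multiple of a fixed smooth function. The other is a sum of disjoint smooth bumps of width $h$ and height $c'h^s$, with $c'$ any small constant. By (17) these lie in $\mathcal F$. This completes Theorem 1(a).

Now let $\beta<d$, $\eta=\eta(\beta)$ and $d\ge2$. Fix $\epsilon>0$ small, with $5d\epsilon<\beta/d$, and a template for $\kappa=\beta$. Let $N$ be its number of marked balls.

**A cascade of densities.** Start with $f_0=1$ and one marked ball of small radius $\ell_0$, centered where $\nabla\phi_{f_0}\ne0$. We construct densities $f_k$ with $N^k$ marked balls of radius $\ell_k=\ell_0\rho^k$ and union $E_k$. Writing $\mathcal M_k,\mathcal I_k$ for the seminorms of $\phi_{f_k}$, we maintain
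$$\mathcal I_k\le\lambda^{-2\epsilon}\mathcal M_k,\qquad \mathcal M_k^2\ge c\ell_0^d\rho^{k(\eta+5d\epsilon)},\qquad |E_k|\le C\ell_0^d\rho^{k\beta}.\tag{18}$$
These hold at $k=0$ for small $\ell_0$. The last always follows from $N\le\rho^{\beta-d}$.

Replace $\phi_{f_k}$ by its harmonic extension inside each marked ball, obtaining $v$. This preserves $\mathcal M$, does not increase $\mathcal I$, and changes the gradient by $O(\ell_k|E_k|^{1/2})$ in $L^2$. One generation gives $\tilde f$ and $\tilde v$. Set
$$f_{k+1}=\tilde f-\Big(\int\tilde f-1\Big)\varpi,$$
where $\varpi$ is a fixed smooth bump of unit mass away from the initial ball.

We have $|b(f_{k+1})-b(f_k)|\le C(1_{E_k}+|E_k|)$. Sobolev's inequality bounds its $H^{-1}$ norm by $C|E_k|^{1/2+1/(2d)}$. Since $\ell_k\le C|E_k|^{1/d}$, the energy estimate gives
$$\|\nabla(\phi_{f_k}-v)\|_2+\|\nabla(\phi_{f_{k+1}}-\tilde v)\|_2\le C|E_k|^{1/2+1/(2d)}.\tag{19}$$
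By (7), (18) and $\eta\le\beta$, the squared ratio of this error to $\widetilde{\mathcal M}(\tilde v)$ is at most $C_\rho\ell_0\rho^{k(\beta/d-5d\epsilon)}$. For small $\ell_0$ the ratio is at most $1/2$ for every $k$. The factors $4$ and $1/4$ in (7) then give (18) at $k+1$.

By (17),
$$\|f_{k+1}-f_k\|_{\mathcal X}\le C\ell_0^{(d-\beta)/r}(N\rho^{d-\beta})^{k/r}+C|E_k|,$$
with $C$ depending on the template. Here $N\rho^{d-\beta}\le\delta^{d-\beta}<1$. Thus, for small $\ell_0$, every $f_k$ takes values in $[m,M]$ and satisfies $\|f_k-1\|_{\mathcal X}\le(C_0-\|1\|_{\mathcal X})/2$. Fix such an $\ell_0$.

**An inclusion with nonpolynomial response.** Let $\Gamma$ be the orthogonal projection onto gradients in $L^2(\mathbb R^d)$, and $e$ a unit vector. Take $\zeta\in C_c^\infty(B_1)$ with $\int\zeta=0$ and $\|\zeta\|_\infty\le\min(1-m,M-1)$. For $|t|\le1$, let $v_e^t$ be the entire solution for $1+t\zeta$. With $h=\Gamma(\zeta e)$ and the self-adjoint operator $\mathsf K=\Gamma\zeta\Gamma$,
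$$\Pi(t):=-t\int\zeta\,e\cdot\nabla v_e^t=t^2\langle h,(I+t\mathsf K)^{-1}h\rangle.$$
If $\Pi$ is a polynomial, then $\langle h,\mathsf K^{2j}h\rangle=0$ for large $j$. This forces $\mathsf Kh=0$, and hence $J(\zeta):=\int\zeta|\Gamma(\zeta e)|^2=0$.

A nonzero bump $\zeta_0\ge0$ has $J(\zeta_0)>0$. The function $\zeta_0(x)-2^d\zeta_0(2(x-x_0))$ has integral zero, and its value of $J$ tends to $(1-2^{2d})J(\zeta_0)\ne0$ as $|x_0|\to\infty$. After dilation and multiplication by a small constant, it gives an admissible $\zeta$ for which $\Pi$ is not a polynomial.

By the Hahn–Banach theorem, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments through order $k_0=\lceil3/\epsilon\rceil$ and $\int\Pi\,d\pi_0\ne\int\Pi\,d\pi_1$.

**Separation.** Write $f,\ell,E,\mathcal M$ for the objects at generation $k$, and $g_j$ for the averages of $\nabla\phi_f$ on the marked balls $Q_j$. For $\mathbf t=(t_j)$, obtain $f_{\mathbf t}=f+a$ by placing a scaled copy of $1+t_j\zeta$ in $\delta_1Q_j$, with $e$ aligned to $g_j$. For fixed $\delta_1\le1/6$ and large $k$, (17) shows that $f_{\mathbf t}\in\mathcal F$. The two weak equations give
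$$F(f_{\mathbf t})-F(f)=\langle b(f_{\mathbf t})-b(f),\phi_f+\phi_{f_{\mathbf t}}\rangle-\int a\,\nabla\phi_f\cdot\nabla\phi_{f_{\mathbf t}}.\tag{20}$$

The estimate (19) applies to this insertion too, and its right side is $o(\mathcal M)$ as $k\to\infty$. In particular, both gradients have norm $O(\mathcal M)$ in $L^2(E)$. Both potentials are uniformly bounded by the De Giorgi estimate [7].

Now $b(f_{\mathbf t})-b(f)=au_f-f_{\mathbf t}\int au$, and $a$ has integral zero on each $Q_j$. Poincaré's inequality bounds the first term of (20) by $C\ell(|E|^{1/2}\mathcal M+|E|)$. This is $o(\mathcal M^2)$, since $|E|\le C\ell^{-5d\epsilon}\mathcal M^2$. Applying Lemma 5 to the second term gives, uniformly in $\mathbf t$,
$$F(f_{\mathbf t})-F(f)=(\delta_1\ell)^d\sum_j|g_j|^2\Pi(t_j)+O(\delta_1^{d+1}\mathcal M^2)+o(\mathcal M^2).$$
The constant in the $O$ term does not depend on $\delta_1$. Fix $\delta_1$ small. If the $t_j$ are drawn independently from $\pi_0$ or from $\pi_1$, the two means of $F(f_{\mathbf t})$ differ by at least
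$$c\mathcal M^2\ge c'\ell^{\eta+5d\epsilon}.$$

**Indistinguishability.** Choose $k$ so that $\ell^d\asymp n^{-1-\epsilon}$. The likelihood is a product, over the marked balls, of polynomials in $t_j$ whose degrees are at most the numbers of observations in $Q_j$, times a factor independent of $\mathbf t$. The two mixture densities therefore agree unless some ball contains more than $k_0$ observations. Each $Q_j$ has probability $|Q_j|$ for every $\mathbf t$. Hence their total variation distance is at most
$$\sum_j(n|Q_j|)^{k_0+1}\le n(Cn^{-\epsilon})^{k_0}\le Cn^{-2}.$$
Compare the two mixture means of any estimator clipped to a bounded interval containing $F(\mathcal F)$. This gives
$$2\mathcal R_n\ge c\,n^{-(1+\epsilon)(\eta+5d\epsilon)/d}-Cn^{-2}$$
for all large $n$. Letting $\epsilon\to0$ proves the lower bound in Theorem 1(b) for $d\ge2$.

For $d=1$ no cascade is needed. Take $f=1$ and about $c\ell^{\beta-1}$ disjoint intervals of radius $\ell$, with centers $x_j$, in a region where $|\phi_f'|$ is bounded below. Add $t_j\zeta((x-x_j)/\ell)$ on each, for a nonzero admissible $\zeta$. For small $c$ these densities lie in $\mathcal F$ by (17). Integrating the equation gives $f_{\mathbf t}\phi_{f_{\mathbf t}}'=\phi_f'+O(\ell^\beta)$ uniformly, so (20) becomes
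$$F(f_{\mathbf t})-F(1)=\ell\sum_j\phi_f'(x_j)^2\int\Big(\frac1{1+t_j\zeta}-1\Big)+o(\ell^\beta).$$
The integral is not a polynomial in $t_j$, and the same comparison of mixtures applies. This proves Theorem 1.

## 6 Explicit thresholds

Only the inequalities of Theorem 2 for $d\ge2$ and the limit $\Lambda\to1$ remain to be proved.

By (3) and Hölder's inequality, $\eta(\kappa)\ge(1-2/p_0)\kappa>0$. Meyers' exponent can be taken arbitrarily large as $\Lambda\to1$ [14], which gives the stated limit. In the plane, Astala's theorem [1], applied to elliptic equations by Leonetti and Nesi [11], allows every $p_0<2\sqrt\Lambda/(\sqrt\Lambda-1)$. This gives $\eta(\kappa)\ge\kappa\Lambda^{-1/2}$.

The De Giorgi–Nash theorem and Caccioppoli's inequality [7] give, for some $\alpha'>0$,
$$\int_{B(x,\ell)}|\nabla v|^2\le C\ell^{d-2+2\alpha'}$$
in the setting of (1). Thus $\eta(\kappa)\ge\kappa-2+2\alpha'$. For scalar coefficients in the plane, Piccinini and Spagnolo [16] show that one may take $\alpha'=\alpha$.

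For the upper bound we use the classical checkerboard singularity. In polar coordinates $(\varrho,\vartheta)$ for the first two variables, let $v=\varrho^\alpha\Theta(\vartheta)$, where $\Theta(\vartheta+\pi)=-\Theta(\vartheta)$, $\sigma$ is $\pi$-periodic in $\vartheta$, and
$$(\sigma,\Theta)=\begin{cases}\big(M,\ \cos\alpha\vartheta\big),&|\vartheta|\le\pi/4,\\[2pt] \big(m,\ \cot(\alpha\pi/4)\sin\alpha(\pi/2-\vartheta)\big),&\pi/4<\vartheta<3\pi/4.\end{cases}$$
The function is continuous, and its flux is continuous because $\tan^2(\alpha\pi/4)=m/M$. The $\ell$-neighborhood of the singular axis in $B_1$ carries energy of order $\ell^{2\alpha}$ and is covered by $O(\ell^{2-d})$ balls of radius $\ell$. Hence $\eta(2)\le2\alpha$. Convexity gives $\eta(\kappa)\le\alpha\kappa$ for $\kappa\le2$, and the Lipschitz bound gives $\eta(\kappa)\le\kappa-2+2\alpha$ for $\kappa\ge2$. This proves Theorem 2.

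Finally we prove Corollary 3. For $sr\le d$, Theorem 2 shows that $\gamma_1$ always exceeds $(sr-2)_+/d$ and tends to it as $\Lambda\to\infty$. With Theorem 1 this proves part 1, since $sr=d\ge4$ implies $sr\ge2+d\gamma_0$. Part 2 follows by taking $r=2$, because root-sample risk requires $\gamma_0=1/2$.

For part 3, note that $\alpha>1/2$ exactly when $\Lambda<\cot^2(\pi/8)=3+2\sqrt2$. In that case every $s\in(3/2-\alpha,1)$ has $s>1/2$ and $\eta(2s)>1$, so Theorem 1(a) applies. Otherwise $\gamma_1\le s\alpha<1/2$ for every $s<1$. Part 4 is Theorem 1(b) with $\Lambda^{-1/2}\le\eta(1)\le\alpha<1$.

## References

[1] K. Astala, *Area distortion of quasiconformal mappings*, Acta Math. 173 (1994), 37–60.

[2] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist. 36 (1965), 299–303.

[3] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā A 50 (1988), 381–393.

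[4] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist. 23 (1995), 11–29.

[5] Y. Chaubet and V. Divol, *Minimax spectral estimation of weighted Laplace operators*, arXiv:2511.22694.

[6] D. Faraco, *Milton's conjecture on the regularity of solutions to isotropic equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003), 889–909.

[7] M. Giaquinta and L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

[8] T. Iwaniec, *Projections onto gradient fields and $L^p$-estimates for degenerated elliptic operators*, Studia Math. 75 (1983), 293–312.

[9] G. Kerkyacharian and D. Picard, *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist. 24 (1996), 485–507.

[10] B. Laurent, *Efficient estimation of integral functionals of a density*, Ann. Statist. 24 (1996), 659–681.

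[11] F. Leonetti and V. Nesi, *Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton*, J. Math. Pures Appl. 76 (1997), 109–124.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

[13] Y. Liu, X. Chang and Q. Hu, *Minimax estimation of linear functionals in the Darcy inverse problem*, arXiv:2611.01290.

[14] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa 17 (1963), 189–206.

[15] G. W. Milton, *Modelling the properties of composites by laminates*, in Homogenization and Effective Moduli of Materials and Media, Springer, 1986, 150–174.

[16] L. C. Piccinini and S. Spagnolo, *On the Hölder continuity of solutions of second order elliptic equations in two variables*, Ann. Scuola Norm. Sup. Pisa 26 (1972), 391–402.

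[17] S. Schubr, *Sharp minimax rates for inverse diffusion metric inference*, Luminary Oddities, November 23, 2026.

[18] E. Tchetgen, L. Li, J. Robins and A. W. van der Vaart, *Minimax estimation of the integral of a power of a density*, Statist. Probab. Lett. 78 (2008), 3307–3311.
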